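# Fate of a discovery in a cultural evolution model where only those who know can judge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Billiard, Derex, Maisonneuve and Rey, a learner assesses a teacher only on experiences that the learner has already conceptualized. A discovery therefore earns no credit from those who lack it. We ask how likely it is to become common knowledge all the same. When experiences are numerous, we determine this probability up to constant factors for every homogeneous symmetric population structure, with no weak selection assumption. Apart from an inertia term, it is the increase of the largest eigenvalue of the structure matrix when a unit loop is added at one individual. A well-mixed population of size $N$ is the worst case, with probability of order $N^{-1/2}$. If the discovery requires a new concept, there is a threshold: on any regular graph, a population with $K$ concepts is exponentially unlikely to adopt the next one once the degree is much larger than $K^2$. The main tool is a Lyapunov function defined by an obstacle problem.

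## 1. Introduction

### 1.1. On judging what one does not know

Classical models of cumulative culture assume that learners can recognize a skilled teacher, and conclude that large populations accumulate more [10, 16]. Billiard, Derex, Maisonneuve and Rey [2], building on [5], replace this assumption by a credibility matrix. They prove that social learning with large samples leads to shared knowledge. Their theorem does not say which knowledge is shared.

Their credibility has two unusual features. The likelihood of a teacher's knowledge is evaluated only where the learner has a concept of her own. The number of concepts that the teacher uses is penalized by every other individual. Suppose that one person finds out that green berries are unsafe. The others cannot see that she is right, and if she needs a new concept to say so, they trust her less. Being right only helps those who already know to keep their knowledge.

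*With what probability does such a discovery become common knowledge, and how does this depend on the population structure?*

We show that on a homogeneous structure the answer is of order $\iota+\kappa$. Here $\iota$ is the inertia of an individual, and $\kappa$ is a spectral quantity which measures how much of what she teaches comes back to her. This holds as long as the penalty for a new concept is small compared with $\iota+\kappa$. A penalty large compared with $\iota+\kappa$ suppresses the discovery exponentially.

The well-mixed case is analogous to the classical problem of a recessive allele [9, 11]. The difficulty is to treat all structures at once with a bias of fixed strength, since the known formulas for general graphs [1, 14] are expansions around zero bias.

### 1.2. Outline of the paper

Section 2 recalls the model and reduces the question to a Markov chain on sets of individuals. Section 3 constructs Lyapunov functions for this chain and ends with the main result, Theorem 1. Section 4 applies it to several populations and compares it with earlier work.

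## 2. Presentation of the mathematical model

We use the following notation.

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm on $\mathbb R^N$, and $\mathbf e=(1,\dots,1)^T$.
- $\mathbf 1_S$ is the indicator vector of $S$. Inequalities between vectors or matrices, and products of two vectors, are entrywise.
- $a\asymp b$ means that $a/b$ lies between two positive constants.

### 2.1. Knowledge, credibility and learning

Let $\mathcal E$ be a set of $n$ experiences. Let $\mathcal C$ be a compact set of concepts in a Euclidean space, with $0\in\mathcal C$. Each of $N\ge2$ individuals holds a function $k_i:\mathcal E\to\mathcal C$, where $k_i(e)=0$ means that $e$ is not conceptualized. The likelihood landscape $L:\mathcal E\times\mathcal C\to[0,1]$ satisfies $L(e,0)=1/2$.

**Definition 1** ([2]). Let $\#k$ be the number of nonzero concepts used by $k$. Given a structure matrix $\Gamma=(\gamma_{ij})$, the credibility and social learning matrices are
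$$
c_{ij}=\max\Big(c_{\min},\ \frac{1}{1+\mathbf 1_{\{i\ne j\}}\,\#k_j}\prod_{e:\,k_i(e)\neq0}L(e,k_j(e))\Big),\qquad
\lambda_{ij}=\frac{\gamma_{ij}c_{ij}}{\sum_l\gamma_{il}c_{il}} .
$$

We read the formula of [2] as the remark following it does: its indicator restricts the product, and its integral over the range of $k_j$ counts concepts.

At each step, every individual $i$ draws $m$ independent examples $(e,k_j(e))$, with $e$ uniform and $j$ chosen with probability $\lambda_{ij}$. She then adopts a least-squares fit among all functions from $\mathcal E$ to $\mathcal C$. The fit is not determined on experiences absent from her sample, and we let her keep her previous values there. There is no individual learning after the initial discovery.

Throughout the paper
$$
\Gamma=\gamma I+P,
$$
where $\gamma\ge0$ and $P=(p_{ij})$ is symmetric, stochastic and irreducible, with zero diagonal. Multiplying $\Gamma$ by a positive constant changes nothing.

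### 2.2. A single discovery

Let $k^-$ be a function with $\#k^-=K$ and $k^-(e_*)=0$. Let $k^+$ agree with $k^-$, except that $k^+(e_*)=c_*\ne0$. We assume that the discovery is better than ignorance:
$$
s:=2L(e_*,c_*)-1\in(0,1].
$$
We also assume that $\ell=\prod_{e:\,k^-(e)\ne0}L(e,k^-(e))$ is positive and that $c_{\min}\le\ell/(2K+4)$. The minimal credibility is then inactive.

Initially one individual holds $k^+$ and all the others hold $k^-$. Holders of $k^+$ are called *knowers*.

**Definition 2.** Put $a=(K+1)\gamma$. The *inertia* and the *penalty* are
$$
\iota=\frac a{1+a},\qquad
\delta=1-\frac{1+\#k^-}{1+\#k^+}=
\begin{cases}0&\text{if $k^-$ already uses $c_*$,}\\[2pt] \dfrac1{K+2}&\text{if $c_*$ is a new concept.}\end{cases}
$$

### 2.3. Dynamics

Let $S$ be the set of knowers, $\eta=\mathbf 1_S$ and $x=P\eta$. By Definition 1, the weights that $i$ gives to herself, to the other knowers and to the other non-knowers are proportional to
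$$
\begin{array}{llll}
a,&(1-\delta)x_i,&1-x_i&\quad\text{if }i\notin S,\\
(1+s)a,&(1+s)(1-\delta)x_i,&1-x_i&\quad\text{if }i\in S.
\end{array}
$$
She therefore chooses a teacher of the other type with probability $\tilde r_i/(1+a)$, where
$$
\tilde r_i=\begin{cases}\dfrac{(1-\delta)x_i}{1-(1-\iota)\delta x_i},&i\notin S,\\[8pt] \dfrac{1-x_i}{1+z_i},&i\in S,\end{cases}
\qquad z_i=s\iota+(1-\iota)\big(s-(1+s)\delta\big)x_i. \tag{2.1}
$$

**Definition 3.** Consider the continuous-time chain in which $i$ changes type at rate $\tilde r_i$, started from one knower. We denote by $\rho$ the probability that it reaches $S=\{1,\dots,N\}$.

All our bounds on $\rho$ hold for every choice of the discoverer.

**Proposition 1.** *Fix $N,m,\Gamma,s,K,\delta$ and let $n\to\infty$. In the model of Section 2.1, the probability that everybody eventually holds $k^+$ tends to $\rho$. The probability that everybody eventually holds $k^-$ tends to $1-\rho$.*

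*Proof.* Everybody agrees outside $e_*$, so only examples about $e_*$ matter. Call a step active if it contains such an example. Given that a step is active, it contains more than one with probability at most $Nm/n$. If it contains exactly one, the recipient is uniform and copies her teacher's value at $e_*$.

Along active steps, we can thus couple the model with the chain that picks $i$ uniformly and changes her type with probability $\tilde r_i/(1+a)$. This finite chain does not depend on $n$, and it has the absorption probabilities of Definition 3. Since $P$ is irreducible, it reaches a unanimous state in finite mean time $T$. The coupling fails before then with probability at most $TNm/n$. Both unanimous states are absorbing in the original model. ∎

## 3. The case of a single discoverer: probability of reaching common knowledge

The factor $1+s$ appears only in the weights used by knowers. Inertia aside, it acts only when a knower listens to another knower. We first define the quantity that measures how often this happens.

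### 3.1. The echo of a population structure

**Definition 4.** Let $1+\kappa_i$ be the largest eigenvalue of $P+\mathbf 1_{\{i\}}\mathbf 1_{\{i\}}^T$. The *echo* of the structure is $\kappa=\max_i\kappa_i$. The structure is *homogeneous* if all the $\kappa_i$ are equal. We set
$$
\omega=\iota+\kappa,\qquad \nu=\min_i\sum_jp_{ij}^2 .
$$

Every vertex-transitive weighted graph is homogeneous.

For $0<\alpha\le1$, put
$$
A=(1+\alpha)I-P,\qquad R=A^{-1},\qquad Q=PR=\sum_{t\ge1}\frac{P^t}{(1+\alpha)^{t}},\qquad g(\alpha)=\max_iQ_{ii}.
$$
These matrices are symmetric and commute. The matrix $R$ is positive definite, has nonnegative entries and has norm $1/\alpha$. Each $Q_{ii}$ decreases with $\alpha$, and
$$
Q=(1+\alpha)R-I,\qquad (1+\alpha)Q=P+PQ. \tag{3.1}
$$

**Lemma 1.**

1. *We have $0<\kappa\le1$ and $g(\kappa)=\kappa$.*
2. *For all $i,j$, we have $0\le Q_{ij}\le p_{ij}+g(\alpha)$ and $\sum_lp_{il}^2\le4g(\alpha)$.*
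3. *If the structure is homogeneous and $\alpha=\kappa$, then $Q_{ij}\le1$ and $(PQ)_{ii}=\kappa(1+\kappa)$. In particular, summing over the eigenvalues $\mu$ of $P$ with multiplicity,*
$$
\kappa(1+\kappa)=\frac1N\sum_\mu\frac{\mu^2}{1+\kappa-\mu}. \tag{3.2}
$$

*Proof.* (1) Testing on $\mathbf e$ gives $\kappa_i\ge1/N$, and $\|P\|=1$ gives $\kappa_i\le1$. Take $\alpha=\kappa_i$. The positive Perron vector $\phi$ satisfies $A\phi=\phi_i\mathbf 1_{\{i\}}$. Hence $R_{ii}=1$ and $Q_{ii}=\kappa_i$. By monotonicity, $Q_{ii}\le\kappa_i$ at $\alpha=\kappa$, with equality when $\kappa_i=\kappa$.

(2) The matrix $PQ=PRP$ is positive semidefinite. By (3.1), its diagonal entries are $(1+\alpha)Q_{ii}$. All its entries are therefore at most $(1+\alpha)g(\alpha)$, and (3.1) gives the first bound. The term $t=2$ of the series for $Q_{ii}$ gives the second.

(3) Now $R_{ii}=1$ and $Q_{ii}=\kappa$ for every $i$. Since $R$ is positive definite, its entries are at most $1$, and so are those of $PR$. The diagonal of $PQ$ was computed in (2), and its trace gives (3.2). ∎

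### 3.2. Unbiased copying

For $s=\delta=0$, the rates (2.1) are those of the voter model, $r_i=|x_i-\eta_i|$. Let $\epsilon_i=1-2\eta_i$, so that $r_i\epsilon_i=x_i-\eta_i$. For a function $F$ of the state, let $\nabla_iF$ be its increment when $i$ changes type. The generators of the voter model and of our chain are
$$
\mathcal L_0F=\sum_ir_i\nabla_iF,\qquad
\mathcal LF=\mathcal L_0F-\sum_i\Delta_i\nabla_iF,\qquad\text{where }\Delta_i=r_i-\tilde r_i .
$$
By (2.1),
$$
\delta x_i(1-x_i)\le\Delta_i\le\delta x_i\quad(i\notin S),\qquad
\Delta_i=\frac{r_iz_i}{1+z_i}\quad(i\in S). \tag{3.3}
$$
We shall use the four quantities
$$
B=\sum_{i\in S}r_i=\sum_{i\notin S}r_i,\qquad D=\sum_{i\in S}r_ix_i,\qquad W=\sum_ir_ix_i,\qquad J=\tfrac12\langle\eta,x\rangle .
$$
The two expressions for $B$ agree because $P$ is symmetric. Since $\nabla_iJ=\epsilon_ix_i$, we have
$$
\mathcal L_0|S|=0,\qquad \mathcal L_0J=W-2D. \tag{3.4}
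$$

The fluctuations of $|S|$ are measured by $B$, and the drift due to knowers trusting each other is of order $sD$. One can have $D=0$ while $B$ is large. Our aim is to add to $|S|$ a correction with bounded increments which turns this drift into one of order $s\kappa B$ in every state.

**Lemma 2.** *Let $Z=\{i:x_i\ge1/2\}$, $y=x\mathbf 1_{Z^c}$ and $\partial=\sum_{i\in Z,\,j\notin Z}p_{ij}$. Then*
$$
\|y\|^2\le W,\qquad\sum_{i\in Z}r_i\le2W,\qquad\partial\le4W.
$$

*Proof.* Outside $Z$ we have $r_i\ge x_i$, and on $Z$ we have $r_i\le2r_ix_i$. This gives the first two bounds.

In $\partial$, the pairs with $i,j\in S$ contribute at most $\sum_{j\in S\setminus Z}x_j\le2\sum_{j\notin Z}r_jx_j$. For a given $i\in Z$, the remaining pairs contribute at most $r_i$ if $i\in S$, and at most $1\le2r_i$ if $i\notin S$. Their total is at most $4\sum_{i\in Z}r_ix_i$. ∎

**Definition 5.** A *corrector of strength $h$* is a function $H\ge0$ of the state such that $H(\emptyset)=0$ and, in every state,
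$$
|\nabla_iH|\le4\ \text{ for all }i,\qquad \mathcal L_0H\ge hB-132\,W.
$$

**Lemma 3.** *Every structure has a corrector of strength $\nu+N^{-1/2}$.*

*Proof.* Take $H=\varphi(B)$, where $\varphi(0)=0$ and $\varphi'(t)=\min(2t/\sqrt N,4)$. Since $B=|S|-2J$, we have $\nabla_iB=\epsilon_i(1-2x_i)$ and $\mathcal L_0B\ge-2W$. Hence $|\nabla_iH|\le4$, and convexity gives $\mathcal L_0H\ge-8W$.

If $B\ge\sqrt N$, then $W\ge\sum_{i\notin S}x_i^2\ge B^2/N\ge B/\sqrt N$. If $B<\sqrt N$, every jump stays in the range where $\varphi(t)=t^2/\sqrt N$, so
$$
\mathcal L_0H\ge-8W+N^{-1/2}\sum_ir_i(1-2x_i)^2\ge-8W+N^{-1/2}(2B-4W).
$$
In both cases $\mathcal L_0H\ge B/\sqrt N-12W$. Finally,
$$
W-D=\sum_{j\notin S}x_j^2\ge\sum_{i\in S}\sum_{j\notin S}p_{ij}^2\ge\sum_{i\in S}\max(\nu-x_i,0)\ge\nu B-D.
$$
Thus $W\ge\nu B$, and $\mathcal L_0H\ge(\nu+N^{-1/2})B-13W$. ∎

### 3.3. An obstacle problem

For small $S$, a multiple of $\langle x,Rx\rangle$ would serve as a corrector of strength $\kappa$. For large $S$ its increments reach order $1/\kappa$. It has to be truncated locally, because $S$ may be dense in one region and sparse in another. We do this by adding a constraint to its variational formula.

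**Proposition 2.** *Suppose that the structure is homogeneous, and take $\alpha=\kappa$. Then*
$$
H(S)=\max_{f\le\mathbf e}\Big(4\langle f,x\rangle-\tfrac12\langle f,Af\rangle\Big)
$$
*is a corrector of strength $\kappa$.*

*Proof.* *Step 1: the maximizer.* Since $A$ is positive definite, there is a unique maximizer $f$. It satisfies
$$
Af\le4x,\qquad (Af)_j=4x_j\ \text{ whenever }f_j<1. \tag{3.5}
$$
At a negative minimum of $f$ we would have $4x_j=(Af)_j\le\kappa f_j<0$. Hence $0\le f\le\mathbf e$. If $f_j<1$, then $4x_j\le(1+\kappa)f_j<2$. Hence $f=1$ on $Z$.

When $i$ changes type, $x$ changes by $\epsilon_iP_i$, where the column $P_i$ of $P$ is a probability vector. All maximizers lie in $[0,1]^N$, so $|\nabla_iH|\le4$. Taking $f=0$ shows that $H\ge0$, and clearly $H(\emptyset)=0$.

*Step 2: the gain from one change of type.* Put $G=\kappa(1+\kappa)$ and $u=\mathbf e-f$. Let $q$ be the $i$-th column of $Q$. Then $Aq=P_i$, and Lemma 1 gives
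$$
0\le q\le\mathbf e,\qquad\langle q,Aq\rangle=\langle q,P_i\rangle=G.
$$
We use the classical ground-state identity, which is checked by expanding both sides:
$$
\langle uq,A(uq)\rangle=\sum_jq_j^2u_j(Au)_j+\frac12\sum_{j,l}p_{jl}u_ju_l(q_j-q_l)^2 .
$$
Where $u_j>0$, (3.5) gives $(Au)_j=\kappa-4x_j\le\kappa$. Since $0\le u\le\mathbf e$,
$$
\langle uq,A(uq)\rangle\le\kappa\|q\|^2+\frac12\sum_{j,l}p_{jl}(q_j-q_l)^2=\langle q,Aq\rangle=G.
$$

The vector $f+\epsilon_iuq$ satisfies the constraint, so we can use it as a test vector after $i$ has changed type. By (3.5), $\langle uq,4x-Af\rangle=0$. Writing $M_{ij}=p_{ij}Q_{ij}$, we obtain
$$
\nabla_iH\ge4\epsilon_i(Pf)_i+4\langle uq,P_i\rangle-\tfrac12G=4\epsilon_i(Pf)_i+\tfrac72G-4(Mf)_i .
$$
Multiply by $r_i$ and sum. Since $\sum_ir_i=2B$ and $\langle x-\eta,Pf\rangle=-\langle x,f-Pf\rangle$, this gives
$$
\mathcal L_0H\ge7GB-4\langle x,f-Pf\rangle-4\langle r,Mf\rangle. \tag{3.6}
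$$

*Step 3: the first error term.* Outside $Z$, we use $f-Pf\le Af\le4x$. For $i\in Z$, we use $0\le(f-Pf)_i\le\sum_{j\notin Z}p_{ij}$. By Lemma 2,
$$
\langle x,f-Pf\rangle\le4\|y\|^2+\partial\le8W. \tag{3.7}
$$

*Step 4: the second error term.* Write $f=\mathbf 1_Z+\tilde f$, so that $0\le\tilde f\le\mathbf 1_{Z^c}$. Let $\beta=\mathbf 1_{Z^c}\,(P\mathbf 1_Z)$. We have $A\tilde f\le4y+\beta$: outside $Z$ this follows from (3.5), and on $Z$ the left side is nonpositive. Since $R$ has nonnegative entries, $\tilde f\le R(4y+\beta)$. Moreover $\|\beta\|^2\le\partial\le4W$, so
$$
\kappa\|\tilde f\|\le4\|y\|+\|\beta\|\le6\sqrt W. \tag{3.8}
$$

Let $r^+=x\mathbf 1_{S^c}$. Then $r\le\eta+r^+$ and $\|r^+\|^2\le W$. We bound $\langle r,Mf\rangle$ by the sum of three terms.

- Since $M\le P$, we have $\langle r,M\mathbf 1_Z\rangle\le\sum_{i\in Z}r_i+\partial\le6W$.
- The matrix $M$ is symmetric and nonnegative, with row sums $G\le2\kappa$. Its norm is thus at most $2\kappa$, and (3.8) gives $\langle r^+,M\tilde f\rangle\le12W$.
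- By Lemma 1, $(M\eta)_j\le\sum_{i\in S}p_{ij}(p_{ij}+\kappa)\le x_j^2+\kappa x_j$. Hence $\langle\eta,M\tilde f\rangle\le\|y\|^2+\kappa\|y\|\|\tilde f\|\le7W$.

Therefore $\langle r,Mf\rangle\le25W$. With (3.6) and (3.7), we get $\mathcal L_0H\ge7GB-132W\ge\kappa B-132W$. ∎

### 3.4. Small groups of knowers

For upper bounds it is enough to follow the discovery while it is rare. No truncation and no homogeneity are needed.

**Lemma 4.** *Let $\kappa\le\alpha\le1$, $\bar n=1/(196\,g(\alpha))$ and $\Psi=|S|+\langle\eta,Q\eta\rangle$. If $1\le|S|\le\bar n$, then $S\ne\{1,\dots,N\}$ and*
$$
\tfrac12\le\epsilon_i\nabla_i\Psi\le\tfrac32,\qquad
\tfrac37|S|\le\sum_i\tilde r_i\le2|S|,\qquad
\mathcal L\Psi\le\Big(\frac\alpha2+2\omega-\frac\delta3\Big)|S|.
$$

*Proof.* Write $g=g(\alpha)$, so that $g\le\min(\kappa,1/196)$. By the Cauchy–Schwarz inequality and Lemma 1, for every $i$,
$$
x_i\le\sqrt{4g|S|}\le\tfrac17,\qquad (Q\eta)_i\le x_i+g|S|\le\tfrac{29}{196}.
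$$
In particular $S$ is not the whole population, and $\frac67|S|\le B\le|S|$.

Let $F=\langle\eta,Q\eta\rangle$. Then $F\le|S|/4$, and $\nabla_iF=2\epsilon_i(Q\eta)_i+Q_{ii}$ has modulus at most $1/2$. This proves the bounds on increments.

For $i\notin S$, we have $x_i/2\le\tilde r_i\le x_i$, since $\delta\le1/2$. For $i\in S$, we have $-x_i/2\le z_i\le\iota+x_i$, so $\tilde r_i\le1$ and $\Delta_i\le\iota+x_i$. This proves the bounds on the total rate.

By (3.1), $(P-I)Q=\alpha Q-P$. Hence
$$
\mathcal L_0\Psi=-2\langle\eta,x\rangle+2\alpha F+\sum_ir_iQ_{ii}\le-2\langle\eta,x\rangle+\Big(\frac\alpha2+2\kappa\Big)|S|.
$$
By (3.3),
$$
-\sum_i\Delta_i\nabla_i\Psi\le\frac32\big(\iota|S|+\langle\eta,x\rangle\big)-\frac12\cdot\frac67\,\delta B .
$$
Adding these two bounds and using $\frac37B\ge\frac13|S|$ gives the last claim. ∎

### 3.5. Main result

Recall that $\omega=\iota+\kappa$. Let $c_0=1/44000$. We have not tried to optimize the constants.

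**Theorem 1.** *The following hold for all $N$, $P$, $\gamma$, $K$ and $s$.*

1. *One always has $\rho\le400\,\omega$.*
2. *If the structure is homogeneous and $\delta\le c_0s\,\omega$, then*
$$
c_0s\,\omega\le\rho\le400\,\omega .
$$
*The condition on $\delta$ always holds if the discovery needs no new concept.*
3. *For any structure, if $\delta\ge24\,\omega$, then*
$$
\rho\le400\,\kappa\exp\Big(-\frac{c_0\delta}{g(\delta/6)}\Big)\le400\,\kappa\,e^{-c_0\delta/\kappa}.
$$
4. *For any structure, put $\underline\omega=\iota+\nu+N^{-1/2}$. If $\delta\le c_0s\,\underline\omega$, then $\rho\ge c_0s\,\underline\omega$.*

*Proof.* We use the inequalities $1+t+t^2/3\le e^t\le1+t+t^2$, valid for $|t|\le1$.

*Lower bounds in (2) and (4).* Let $H$ be the corrector of Proposition 2 or of Lemma 3, respectively, and let $h\le2$ be its strength. Put
$$
\theta=2c_0s(\iota+h),\qquad U=\frac{H+132J}{136},\qquad\Phi=|S|+\frac s{16}U.
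$$
Then $|\nabla_iU|\le1$, so $\frac12\le\epsilon_i\nabla_i\Phi\le2$. By (3.4), $\mathcal L_0U\ge hB/136-2D$.

By assumption $\delta\le\theta\le s/4$. It follows from (2.1) that $\frac s2(\iota+x_i)\le z_i\le1$. Hence $\Delta_i\ge\frac s4r_i(\iota+x_i)$ for $i\in S$, and $\sum_i\tilde r_i\le2B$. Using (3.3) for $i\notin S$, we get
$$
\mathcal L\Phi\ge\frac s{16}\Big(\frac{hB}{136}-2D\Big)+\frac s8(\iota B+D)-2\delta B
\ge\Big(\frac{s(\iota+h)}{2176}-2\theta\Big)B\ge8\theta B .
$$
Therefore
$$
\mathcal Le^{-\theta\Phi}\le e^{-\theta\Phi}\Big(-\theta\,\mathcal L\Phi+4\theta^2\sum_i\tilde r_i\Big)\le0 .
$$
We have $\Phi(\emptyset)=0$, and $\Phi\ge1$ initially. Optional stopping at absorption gives $1-\rho\le e^{-\theta}$. Thus $\rho\ge\theta/2$, as claimed.

*Proof of (1).* We may assume $\omega\le1/196$. Apply Lemma 4 with $\alpha=\kappa$, so that $\bar n=1/(196\kappa)\ge1$. Put $\theta=84\,\omega\le3/7$. For $1\le|S|\le\bar n$,
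$$
\mathcal Le^{-\theta\Psi}\ge\theta|S|e^{-\theta\Psi}\Big(-3\omega+\frac\theta3\cdot\frac14\cdot\frac37\Big)=0 .
$$
Stop the chain when $S=\emptyset$ or $|S|>\bar n$. Reaching the whole population requires the second outcome, in which $\theta\Psi\ge\theta\bar n\ge3/7$. Initially $\Psi\le3/2$. Optional stopping for the supermartingale $1-e^{-\theta\Psi}$ gives
$$
\rho\,(1-e^{-3/7})\le\tfrac32\theta=126\,\omega ,
$$
which implies (1).

*Proof of (3).* Apply Lemma 4 with $\alpha=\delta/6\ge\kappa$, so that $\mathcal L\Psi\le-\delta|S|/6$. Put $\theta=\delta/27$. For $1\le|S|\le\bar n$,
$$
\mathcal Le^{\theta\Psi}\le\theta|S|e^{\theta\Psi}\Big(-\frac\delta6+\frac92\theta\Big)=0 .
$$
If $\bar n\ge1$, stopping as before gives $\rho\,(e^{\theta\bar n}-1)\le e^{3\theta/2}-1\le2\theta$. Since $e^t-1\ge te^{t/2}$ for $t\ge0$,
$$
\rho\le\frac2{\bar n}\,e^{-\theta\bar n/2}.
$$
This also holds if $\bar n<1$, because the right side then exceeds $1$. Substituting the value of $\bar n$ and using $g(\delta/6)\le\kappa$ completes the proof. ∎

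## 4. Applications

### 4.1. Illustration of the main theorem

In this subsection the discovery needs no new concept. We fix $s$ and $K$ and assume $\gamma\le\nu$. On a regular graph, this means that the structure gives no more weight to oneself than to a neighbor. Lemma 1 then gives $\iota\le4(K+1)\kappa$. So $\rho\asymp\kappa$ on every homogeneous structure, and $\kappa$ can be read from (3.2).

*Example 1. Well-connected populations.* Consider a vertex-transitive graph of degree $d$ whose spectral gap is bounded below. Since $N^{-1}\sum_\mu\mu^2=1/d$, equation (3.2) becomes $\kappa\asymp1/(N\kappa)+1/d$. Hence
$$
\rho\asymp N^{-1/2}+d^{-1}.
$$
In a well-mixed population, $\rho\asymp N^{-1/2}$. By Theorem 1(4), no structure does worse by more than a constant factor, whether or not it is homogeneous.

*Example 2. Villages.* Split the population into at least two villages of size $v\ge2$. Each individual spreads a share $\varepsilon\in(0,1/4]$ of her attention evenly over outsiders, and the rest evenly over her fellow villagers. The eigenvalues of $P$ are:

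- $1$, once;
- $1-\varepsilon N/(N-v)$, with multiplicity $N/v-1$;
- $-(1-\varepsilon)/(v-1)$, with multiplicity $N-N/v$.

Thus $\kappa\asymp\frac1{N\kappa}+\frac1{v(\kappa+\varepsilon)}$, and
$$
\rho\asymp N^{-1/2}+\min\Big(\frac1{\sqrt v},\frac1{v\varepsilon}\Big).
$$
Up to constants, the full benefit of subdivision is reached once $\varepsilon\le v^{-1/2}$.

*Example 3. Spatial populations.* On the torus $(\mathbb Z/l\mathbb Z)^b$, with $b$ fixed, join individuals at sup-distance at most $w$, where $l\ge2w+1$. The degree is $d=(2w+1)^b-1$. The eigenvalues are indexed by frequencies $\xi\in\frac{2\pi}{l}\mathbb Z^b\cap(-\pi,\pi]^b$. They satisfy the standard Dirichlet kernel estimate $1-\mu(\xi)\asymp\min(1,w^2|\xi|^2)$.

The right side of (3.2) is at least $1/(3d)$. Frequencies with $w|\xi|$ above a small constant contribute $O(1/d)$. The others have $\mu\ge1/2$, and comparing their sum with an integral gives
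$$
\kappa\asymp\frac1{N\kappa}+\frac1d\int_{\{\zeta\in\mathbb R^b:\,|\zeta|\le1\}}\frac{d\zeta}{\kappa+|\zeta|^2}.
$$
Therefore, uniformly in $l$ and $w$,
$$
\rho\asymp N^{-1/2}+\begin{cases}d^{-2/3},&b=1,\\ (\log d)/d,&b=2,\\ 1/d,&b\ge3.\end{cases}
$$

### 4.2. Creation of concepts

We now suppose that the discovery needs a new concept. If everybody gives the same structural weight to herself as to each neighbor, the order of the threshold does not depend on the geometry.

**Corollary 1.** *Let $\Gamma$ be the identity plus the adjacency matrix of any connected $d$-regular graph, and let $c_*$ be a new concept.*

1. *If $d\le(c_0sK/2)^2$, then $\rho\asymp\min(1,K/d)$, with constants depending only on $s$.*
2. *If $d\ge48^2(K+2)^2$, then*
$$
\rho\le\frac{400}{\sqrt d}\exp\Big(-\frac{c_0\,d}{6(K+2)^2}\Big).
$$

*Proof.* After normalization, $\gamma=1/d$ and $\iota=(K+1)/(d+K+1)$. For $t\ge1$, all entries of $P^t$ are at most $1/d$. Hence $g(\alpha)\le1/(d\alpha)$ and $\kappa\le d^{-1/2}$.

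In case (1), we have $K\ge2/(c_0s)$, and
$$
2\min(1,K/d)\ge\iota\ge\tfrac12\min(1,K/d)\ge\tfrac12d^{-1/2}\ge\frac1{c_0sK}.
$$
So $\kappa\le2\iota$ and $\delta\le c_0s\iota$, and parts (1) and (4) of Theorem 1 apply.

In case (2), $\omega\le2d^{-1/2}\le\delta/24$. Part (3) applies, with $g(\delta/6)\le6/(d\delta)$. ∎

**Remark 1.** The order $d/K^2$ of the exponent cannot be improved in general. Take the complete graph and suppose $\delta\le s/4$. Then $|S|$ is a birth and death chain. By (2.1), the ratio $t_j$ of its downward to its upward rate at $|S|=j$ satisfies
$$
t_j\le\frac{1+2\delta}{1+s(j-1)/(2N)}.
$$
This is at most $e^{2\delta}$ for all $j$, and at most $1$ once $j-1\ge4\delta N/s$. Since $1/\rho=\sum_{k=0}^{N-1}t_1\cdots t_k$,
$$
\rho\ge\frac1N\exp\Big(-1-\frac{8N}{s(K+2)^2}\Big).
$$

### 4.3. Comparison with genetic and voter models

An advantage that appears only when two carriers meet is what defines a recessive allele. Its fixation probability of order $N^{-1/2}$ in a well-mixed population goes back to Haldane [9] and Kimura [11]. With $\delta>0$ the analogue is underdominance, for which exponential suppression is also classical [12]. Whitlock [18] and Roze and Rousset [17] studied dominance in subdivided populations by diffusion approximations. The well-mixed estimates and the qualitative effect in Example 2 are counterparts of these results.

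For a constant advantage in the Moran process, the isothermal theorem [13] gives the same fixation probability on all the structures considered here. Our examples show that the probability for a discovery ranges from order $N^{-1/2}$ to order $1$ on those same structures.

For frequency-dependent selection on general graphs, the closest results that we know are those of Allen et al. [1] and McAvoy and Allen [14]. They compute the first-order effect of selection as its strength tends to zero on a fixed graph. Cox, Durrett and Perkins [4] treat small perturbations of the voter model on lattices of dimension at least three. Theorem 1 holds at fixed strength and uniformly over sizes, geometries and weights. We know of no earlier estimate of this kind.

Quadratic corrections such as the one in Lemma 4 are a standard device. The new ingredient is the truncation in Proposition 2, which works in every state. The three orders in Example 3 are those found by Bramson, Durrett and Swindle [3] for the shift of the critical value of the long-range contact process, which is also governed by encounters between relatives.

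In cultural evolution, Derex and Boyd [6] observed experimentally that partially connected groups can accumulate more than fully connected ones. Their explanation is the preservation of diversity, whereas the effect here involves a single discovery. It is closer in spirit to the complex contagions of Centola and Macy [7]. Nunn et al. [15] obtain a square-root law for the speed of knowledge advancement in a different model, where researchers can identify the most knowledgeable. For voter dynamics with a bias that all individuals perceive, see [8].

## 5. Conclusion

When credibility can be judged only by those who already know, a true discovery is protected only by inertia and by being heard again from others. On a homogeneous structure these two effects add up to $\iota+\kappa$. This number gives the order of the probability of success, and also of the penalty above which a new concept is exponentially suppressed.

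In particular, a larger population need not acquire more knowledge. If discoveries are rare and their number is proportional to $N$, the relevant quantity is $N\rho$. In a well-mixed population with $K$ fixed, it grows like $\sqrt N$ for discoveries that reuse a concept, and it decays exponentially in $N$ for those that need a new one.

Our results concern symmetric structures in the limit of many experiences. For non-homogeneous structures the upper and lower bounds need not match. In the window $c_0s\,\omega<\delta<24\,\omega$ we have in general only the upper bound $400\,\omega$. Directed structures and competing discoveries are not covered.
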